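# Sampling from the Eigenvalues at a Polylogarithmic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of learning about the eigenvalues of a density matrix $\rho$. In the classical experiment we draw $T$ symbols from the probability vector formed by the eigenvalues. In the matrix experiment we observe independent real dyads $xx^\top$ from an unknown distribution with mean $\rho$. We show that the matrix experiment can simulate the classical one, apart from the names of the symbols. For total variation error $\delta$ it suffices to have $O(\delta^{-2}T\log^6(T/\delta))$ dyads, in every dimension and for every distribution on unit vectors. Hence, at constant confidence, no statistical task about the spectrum is more than a polylogarithmic factor harder than its classical version. We also show that some price must be paid: there is a task that $T$ symbols solve, but that needs $\Omega(T\log T)$ dyads.

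## 1 Introduction

A probability vector is a mixture of basis vectors, and a density matrix is a mixture of dyads $xx^\top$ with $\|x\|=1$. Passing from the first to the second adds an unknown eigensystem. Warmuth [19] asked when this addition costs nothing. Koolen, Kotłowski and Warmuth [9] found such a "free matrix lunch" for the Laplace and Krichevsky-Trofimov predictors. They also considered a general reduction from matrix problems to classical ones, and refuted the obvious candidate, which runs the classical algorithm in the eigensystem of the data.

In this paper we give a general reduction for independent data and questions about the spectrum. We convert the data rather than the algorithm. The *profile* of a sequence of symbols records how many symbols occur once, twice, and so on. From dyads we manufacture the profile of a sample from the eigenvalues of $\rho$. Any classical procedure that ignores the names of symbols can then be run unchanged.

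| Classical experiment | Matrix experiment |
|---|---|
| Nature fixes a probability vector $\lambda$. | Nature fixes a distribution of dyads whose mean has eigenvalues $\lambda$. |
| The learner sees $T$ symbols drawn from $\lambda$. | The learner sees $T\operatorname{polylog}T$ dyads. |
| The learner computes their profile. | The learner outputs a profile with nearly the same law. |

Figure 1: The two experiments

Estimating $\rho$ and sampling from the estimate does not achieve this. With $T\operatorname{polylog}T$ dyads, each large eigenvalue is known only slightly better than the classical noise level, and there can be polynomially many of them. When $T$ is far below the dimension, the empirical eigenvalues need not resemble the true ones at all. The noise of the dyads has to become part of the simulated noise, although its distribution is unknown.

Label-invariant questions about probability vectors have a developed theory [5, 17, 18]. The matrix results we know of treat particular quantities. Kong and Valiant [8] estimate the spectrum when the data are a linear image of independent coordinates. Koltchinskii [7] estimates trace functionals and spectral measures from Gaussian data. Our result is a comparison of experiments in the sense of Blackwell and Le Cam [11], so it covers all spectral tasks at once. It matters that the vectors themselves are observed. From quantum copies of an $n$-dimensional state, estimating the entropy takes nearly $n^2$ copies [4], so no such reduction exists in that model.

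**Paper outline** Section 2 fixes notation. Section 3 constructs the simulator. Its main ingredients are a determinant formula for the profile and a lemma for sampling from distributions that depend holomorphically on an unknown matrix. Section 4 shows that a logarithmic price is unavoidable, and Section 5 states what remains open. Three lemmas are proven in the appendices.

## 2 Setup

Let $P$ be any distribution on unit vectors in $\mathbb R^n$. Write $X=xx^\top$ and $\rho=\mathbb E X$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\rho$. Let $\Pi_T(\rho)$ be the law of the profile of $T$ independent draws from $\lambda$. A *simulator* is a randomized map from independent dyads to profiles. It does not know $P$.

A *spectral task* consists of a family of probability vectors and, for each of them, a set of correct answers. Both must be invariant under permuting the symbols. In the matrix version the learner must answer correctly for every $P$ whose spectrum lies in the family. Taking $P$ supported on the basis vectors shows that the matrix version is at least as hard as the classical one.

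Distances between laws are in total variation. We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}(AB)$. "Positive" means positive semidefinite. The letters $C,c$ denote absolute constants that may change from line to line.

We use the following form of the matrix Bernstein inequality. Let $Y$ range over independent real positive rank-one matrices, or over a Poisson process of such matrices. Suppose that their expected number is at most $e^L$ with $L\ge1$, that $\|Y\|\le b$, and that $\|\mathbb E\sum Y^2\|\le v$. Then, except with probability $e^{-3L}$,

$$\Big\|\sum Y-\mathbb E\sum Y\Big\|\le C(\sqrt{vL}+bL).\tag{1}$$

This follows from [16, Theorem 7.7.1] with a variance bound of norm $\max(v,b^2)$ and intrinsic dimension at most $e^L+1$. The Poisson case is a limit of the independent case.

## 3 Simulating the Classical Experiment

**Theorem 1** (Simulation). *For every $n$, every $T\ge2$ and every $0<\delta\le1/2$, there is a simulator that uses at most $C\delta^{-2}T\log^6(T/\delta)$ dyads and whose output law is within $\delta$ of $\Pi_T(\rho)$ for every $P$.*

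**Corollary 1.** *If a spectral task can be solved from $T\ge2$ symbols with success probability $p$, then its matrix version can be solved from $C\delta^{-2}T\log^6(T/\delta)$ dyads with success probability $p-\delta$.*

*Proof.* Give the classical algorithm a uniformly random sequence with the simulated profile. Up to error $\delta$, this is a sample from a random permutation of $\lambda$. $\square$

We first state the sampling lemma, then simulate the frequent symbols, and finally add the rare ones.

### 3.1 Sampling from a holomorphic family

Let $\mathbb B$ be the open unit ball of complex symmetric matrices of some fixed size. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. A *tame family of length $r$* consists of functions $\phi(y_j\mid y_{<j};W)$ for $j\le r$, where each $y_j$ ranges over a finite set. They are holomorphic on $\mathbb B$, real at real $W$, and strictly positive at $W=0$. With $Q(y_{\le j};W)=\prod_{i\le j}\phi(y_i\mid y_{<i};W)$, we require throughout $\mathbb B$ that

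$$\sum_{y_j}\phi(y_j\mid y_{<j};W)=1,\qquad \Big|\frac{\phi(y_j\mid y_{<j};W)}{\phi(y_j\mid y_{<j};0)}-1\Big|\le\frac14,\qquad \|\nabla\log Q(y_{\le j};W)\|\le1.$$

**Lemma 1.** *There are absolute constants $c_0,L_0>0$ with the following property. Given an integer $L\ge L_0$, a tame family of length at most $e^{L/10}$ and a real symmetric $\Theta_0$, there is a randomized procedure that behaves as follows. Suppose its input is a Poisson process of real positive rank-one matrices $\xi$, whose unknown intensity $\mu$ has mass at most $e^{L/10}$ and satisfies*

$$\|\xi\|\le c_0L^{-3},\qquad \Big\|\int\xi^2d\mu\Big\|\le c_0L^{-3},\qquad \|W_*\|\le \frac{c_0}L,\quad\text{where } W_*:=\int\xi\,d\mu-\Theta_0.$$

*Then its output law is within $e^{-L/3}$ of $Q(\cdot\,;W_*)$.*

The lemma is proven in Appendix A. It is an approximate relative of the Bernoulli factory [6], in which one batch of noisy matrix data drives a long sequence of dependent outputs.

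### 3.2 Frequent symbols

**Proposition 1.** *Let $T\ge2$, $0<\delta\le1/2$, and let $L\ge C\log(T/\delta)$ be an integer. Let $N_i\sim\operatorname{Poi}(T\lambda_i)$ be independent. The multiset $\{N_i:N_i>3L\}$ can be simulated within $\delta$ from $CTL^5$ dyads.*

Put $S=LT$ and $\Lambda=S\rho$. Let $a=C_0L^3$, where $C_0$ is a large constant. The *pilot* $\hat\Lambda$ is $S$ times the average of $\lceil aS\rceil$ dyads. We condition on it and work in its eigenbasis $e_i$, with eigenvalues $m_i$.

The *scales* are the numbers $s=2^jL^2\le\max(S,L^2)$ with $j\ge0$. There are at most $L$ of them. Index $i$ has the scale $s_i$ with $s_i\le\max(m_i,L^2)<2s_i$. For each scale let

$$G_s=s^{-1/4}(sI+\hat\Lambda)^{1/2},\qquad M_s(W)=\hat\Lambda+\gamma\,G_sW_sG_s.$$

Here $W\in\mathbb B$ has one $n\times n$ diagonal block $W_s$ for each scale, and $\gamma$ is a small constant.

Call an entire function $g$ *admissible for $i$* if it is real on $\mathbb R$, satisfies $g(m_i)=1$, and obeys

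$$|g(m_i+\sqrt{s_i}\,z)|\le2\exp\big(-\operatorname{Re}(z^2)+2|z|+|z|^2/L\big)\qquad(z\in\mathbb C).\tag{2}$$

The next lemma is proven in Appendix B.

**Lemma 2.** *There is an absolute $\gamma>0$ such that the following holds for $L\ge20$. Let $g_i$ be admissible for $i$, and let $A(W)$ be the matrix with rows $e_i^\top g_i(M_{s_i}(W))$. Then $\|A(W)-I\|\le1/10$ and $\|\nabla\log\det A(W)\|\le1/2$ on $\mathbb B$.*

*Proof of Proposition 1.* **A determinant formula.** Define

$$p_y(w)=e^{-w/L}\frac{(w/L)^y}{y!},\qquad h_i(w)=e^{-(w-m_i)^2/s_i}.$$

Whenever the denominator is nonzero, define a signed measure on $\{0,1,2,\dots\}^n$ by

$$\nu(y)=\frac{\det\big[e_i^\top h_i(\Lambda)p_{y_i}(\Lambda)\big]_{i\le n}}{\det\big[e_i^\top h_i(\Lambda)\big]_{i\le n}},$$

where the brackets list the rows. For indeterminates $t_y$ put $f=\sum_yt_yp_y$. Multilinearity and multiplicativity of the determinant give

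$$\sum_y\nu(y)\prod_it_{y_i}=\det f(\Lambda)=\prod_jf(S\lambda_j).\tag{3}$$

So under $\nu$, the multiset $\{y_i\}$ has exactly the law of $\{N_i\}$. We show that $\nu$ is close to a member of a tame family.

**The family.** Call $i$ *high* if $m_i\ge L^2$ and *low* otherwise. The *typical* values for $i$ are

$$Y_i=\{y:|y-m_i/L|\le\sqrt{m_i}\}\ \text{ if $i$ is high},\qquad Y_i=\{0,\dots,3L\}\ \text{ if $i$ is low}.$$

By the inequalities of Chebyshev and Markov, $\pi_i:=\sum_{y\in Y_i}p_y(m_i)\ge1/2$. Put

$$\bar g_i=\pi_i^{-1}h_i\sum_{y\in Y_i}p_y,\qquad g_{i,y}=\frac{h_ip_y}{p_y(m_i)}\quad(i\text{ high},\ y\in Y_i).$$

These functions and $h_i$ are admissible. For high $i$, write $m=m_i$ and $w=m+d$. From $\log|w/m|\le\operatorname{Re}d/m+|d|^2/(2m^2)$ and $|y/m-1/L|\le m^{-1/2}\le1/L$ we get

$$\log|p_y(w)/p_y(m)|\le |d|/\sqrt m+|d|^2/(Lm).$$

This gives (2) for $g_{i,y}$, and for their convex combination $\bar g_i$. For low $i$ we have $s_i=L^2$, and $\sum_y|p_y(w)|=e^{(|w|-\operatorname{Re}w)/L}\le e^{2|w-m_i|/L}$.

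Number the high indices $1,\dots,r$, so that $r\le S$. Let $A_{y_{\le j}}$ be the matrix of Lemma 2 built from $g_{i,y_i}$ for $i\le j$ and from $\bar g_i$ for $i>j$. Set

$$\phi(y_j\mid y_{<j};W)=\frac{p_{y_j}(m_j)}{\pi_j}\cdot\frac{\det A_{y_{\le j}}(W)}{\det A_{y_{<j}}(W)},\qquad y_j\in Y_j.$$

These sum to one by multilinearity. The two matrices differ in one row, so the ratio of their determinants is within $\frac15\cdot\frac{10}9<\frac14$ of one. The products telescope, and Lemma 2 bounds their logarithmic gradients. Hence the family is tame.

**The data.** Apply (1) to the summands of the pilot, multiplied on both sides by $s^{1/4}(sI+\Lambda)^{-1/2}$. We may take $b=v=1/a$. Except with probability $Le^{-3L}$, every scale satisfies

$$\pm(\hat\Lambda-\Lambda)\preceq C\sqrt{L/a}\;s^{-1/2}(sI+\Lambda).$$

In particular $sI+\Lambda\preceq2(sI+\hat\Lambda)$. For $C_0$ large, the block diagonal matrix $W_*$ with blocks $\gamma^{-1}G_s^{-1}(\Lambda-\hat\Lambda)G_s^{-1}$ therefore has norm at most $c_0/L$. Assume this event. Then $M_s(W_*)=\Lambda$ for all $s$, and by Lemma 2 the denominator of $\nu$ is strictly positive.

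For each scale take a fresh sample of $\operatorname{Poi}(aS)$ dyads. Turn each dyad into the matrix $\xi=(a\gamma)^{-1}G_s^{-1}XG_s^{-1}$, placed in block $s$. Let $\Theta_0$ have blocks $\gamma^{-1}G_s^{-1}\hat\Lambda G_s^{-1}$, so that $\int\xi\,d\mu=\Theta_0+W_*$.

In block $s$ we have $\|\xi\|\le1/(a\gamma\sqrt s)$ and $\|\int\xi\,d\mu\|\le2\sqrt s/\gamma$. Thus $\|\int\xi^2d\mu\|\le2/(a\gamma^2)$, and Lemma 1 applies. We draw $y$ from its procedure and output the entries that exceed $3L$. A fixed supply of $CTL^5$ dyads suffices, except with probability $e^{-L}$.

**The atypical values.** Merge the typical values of each low index into a single symbol. By Lemma 2, $\nu$ is then strictly positive on configurations in which all values are typical. Let $\theta$ be their total mass. By construction, $Q(\cdot\,;W_*)=\nu/\theta$ on these configurations. Put

$$\tau_i=\sum_{y\notin Y_i}\|e_i^\top h_i(\Lambda)p_y(\Lambda)\|.$$

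For $w\ge0$ and real $t$ we have $p_y(w)\le\exp(-ty+(e^t-1)w/L)$. For high $i$ and $|t|\le1$, maximizing over $w$ gives

$$h_i(w)p_y(w)\le\exp\big(-t(y-m_i/L)+2m_it^2/L\big).$$

Taking $t=\pm L/(4\sqrt{m_i})$ and summing over $y$ yields $\tau_i\le C\sqrt{m_i}\,e^{-L/8}$.

For low $i$, use $p_y(w)\le w\,p_{y-1}(w)$ and $t=1$. This gives $h_i(w)p_y(w)\le w\,e^{2L+2-y}$, and so $\tau_i\le Ce^{-L}\|e_i^\top\Lambda\|$. At most $\lceil aS\rceil$ indices lie outside the kernel of $\hat\Lambda$, and each has $\|e_i^\top\Lambda\|\le S$.

The indices in the kernel share the same functions, so $Q$ does not depend on the basis of the kernel. For the analysis, choose the basis that diagonalizes the compression of $\Lambda^2$ to the kernel. The corresponding norms $\|e_i^\top\Lambda\|$ are the singular values of a projection times $\Lambda$, so they sum to at most $S$. Altogether $\tau:=\sum_i\tau_i\le(TL)^Ce^{-L/8}$.

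Now consider configurations whose set of atypical indices is $I$. Compare the numerator of $\nu$ with the determinant whose rows in $I$ are $e_i^\top\bar g_i(\Lambda)$. After normalizing its other rows, the comparison matrix has inverse of norm at most $10/9$. By Hadamard's inequality and $\pi_i\ge1/2$, these configurations have total absolute mass at most $\theta\prod_{i\in I}3\tau_i$.

The atypical absolute mass is therefore at most $\theta(e^{3\tau}-1)$. Since $\nu$ has total mass one, it is within $C\tau$ of $Q(\cdot\,;W_*)$. The merged values do not exceed $3L$, so by (3) our output has error at most $C\tau+e^{-L/3}+Le^{-3L}+e^{-L}\le\delta$. $\square$

### 3.3 Rare symbols

For small eigenvalues the pilot gives no relative accuracy. Their profile, however, is nearly a Poisson vector, so it suffices to estimate its mean. This approximation is due to Roos [15] and was applied to profiles in [18]. We include a short proof by the Charlier-Parseval method [20].

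**Lemma 3.** *Finitely many independent items each receive at most one label, item $i$ receiving label $y$ with probability $p_{iy}$. If $\sum_y\max_ip_{iy}\le\kappa\le1/2$, then the label counts are within $\kappa$ of independent Poisson variables with means $B_y=\sum_ip_{iy}$.*

*Proof.* By truncation, assume finitely many labels, all with $B_y>0$. The ratio of the two generating functions at $1+z$ is $R(z)=\prod_i(1+a_i)e^{-a_i}$, where $a_i=\sum_yp_{iy}z_y$. Let the $z_y$ be independent circular complex Gaussians with variances $1/B_y$. Parseval's identity for Charlier polynomials gives $1+\chi^2=\mathbb E|R(z)|^2$.

We have $|(1+a)e^{-a}|^2\le e^{|a|^2}$ and $\mathbb E\sum_i|a_i|^2\le\kappa$. Hence $\mathbb E|R(tz)|^2\le1/(1-t^2\kappa)=2$ at $t^2=1/(2\kappa)$. The homogeneous parts of $R$ are orthogonal and the linear part vanishes, so $t^4\chi^2\le1$. The distance is at most $\frac12\sqrt{\chi^2}\le\kappa$. $\square$

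The means are estimated by the cycle statistics of [8, 12]. The variance bound we need is proven in Appendix C.

**Lemma 4.** *Let $\psi$ be a bounded real function, let $N_i\sim\operatorname{Poi}(T\lambda_i)$, and let $0<q\le1/4$. There is a statistic of $\operatorname{Poi}(T/q)$ dyads that, for every $P$, has mean $\sum_i\mathbb E\psi(N_i)$ and variance at most $3q\sum_i\operatorname{Var}\psi(N_i)$.*

*Proof of Theorem 1.* We first simulate the profile of $\operatorname{Poi}(T)$ draws. Let $L=\lceil C\log(T/\delta)\rceil$, $\alpha=\delta/(24L)$ and $T'=T/\alpha$. Generate the classical counts by thinning:

$$N_i'\sim\operatorname{Poi}(T'\lambda_i),\qquad N_i\sim\operatorname{Bin}(N_i',\alpha).$$

Call symbol $i$ frequent if $N_i'>3L$ and rare otherwise. Proposition 1 at sample size $T'$, followed by thinning, simulates the profile of the frequent symbols within $\delta$.

For $1\le y\le3L$, let $B_y$ be the expected number of rare symbols with $N_i=y$. We claim that replacing the rare profile by independent $\operatorname{Poi}(B_y)$ variables costs at most $3\delta$. Split the symbols into two independent groups.

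- Among those with $T'\lambda_i>6L$, the expected number of rare symbols is at most $T'e^{-3L/4}\le\delta$. Dropping them from both the rare profile and the means $B_y$ costs $2\delta$.
- The others have $T\lambda_i\le\delta/4$. Lemma 3 applies with $\kappa=\delta/2$ to their whole profile and also to its frequent part. The Poisson vector for the whole is the independent sum of the Poisson vectors for the frequent and rare parts. So the replacement costs $\delta$.

It remains to estimate $B_y=\sum_i\mathbb E\psi_y(N_i')$, where

$$\psi_y(k)=\mathbf 1[k\le3L]\binom ky\alpha^y(1-\alpha)^{k-y}\le\frac{(\delta/8)^y}{y!}.$$

Lemma 4 with $q=\delta/2$ and fresh dyads gives estimates with

$$\sum_y\mathbb E(\hat B_y-B_y)^2/B_y\le3q(e^{\delta/8}-1)\le\delta^2.$$

Replace negative estimates by zero. The squared distance between Poisson vectors with means $\hat B$ and $B$ is at most $\sum_y(\hat B_y^{1/2}-B_y^{1/2})^2$. So using $\hat B$ costs another $\delta$.

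We have simulated the Poisson profile within $5\delta$, and a fixed supply of $CT(L^6/\delta+L/\delta^2)$ dyads suffices except with probability $\delta$. Now apply this with $8T\log(2/\delta)$ in place of $T$. Except with probability $\delta$ the Poisson sample has at least $T$ draws, and from its profile we can generate the profile of a random subsample of size $T$. The number of dyads is $O(TL^6/\delta^2)$. Rescaling $\delta$ completes the proof. $\square$

## 4 Why There Is a Price

The overhead in Corollary 1 cannot be replaced by a constant. Classical noise in a plane is one-dimensional, so it can favor both signs of a perturbation by one chosen amount. Dyads in three directions cannot do this for all three directions at once.

**Theorem 2** (No free lunch). *There is a constant $c>0$ such that the following holds as $T\to\infty$. Some spectral task in dimension $O(T^{1/5})$ is solved from $T$ symbols with probability $1-o(1)$, while every algorithm using $cT\log T$ dyads has worst-case success probability $o(1)$. In particular, every simulator for $\Pi_T$ using that many dyads has worst-case error $1-o(1)$.*

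*Proof.* Changing sample sizes by a factor of two, we may compare $\operatorname{Poi}(T)$ symbols with $\operatorname{Poi}(\kappa T)$ dyads, where $\kappa=c\log T$.

There is an $\varepsilon>0$ such that, for real $t_l$,

$$\sum_{l=1}^3(\cosh t_l-\cosh1)^2\ge2\varepsilon\sum_{l=1}^3\cosh2t_l\qquad\text{whenever }t_1+t_2+t_3=0.\tag{4}$$

Indeed, the left side never vanishes, because three numbers $\pm1$ cannot sum to zero, and the ratio of the two sums tends to $1/2$ at infinity. Define scores $\beta_0,\beta_1,\beta_2$ by

$$\sum_{k=0}^2\beta_k\cosh kt=(\cosh t-\cosh1)^2-\varepsilon\cosh2t.$$

**The task.** Take $\lfloor T^{1/5}\rfloor$ orthogonal planes, each containing three lines at mutual angles of $60^\circ$. Put $b_j=j\sqrt T$ and $\theta_j=\sqrt{\eta/(\kappa b_j)}$, where $\eta$ is a small constant. Plane $j$ has probability $2b_j/T$. This is shared among its lines in proportion to $e^{k_j\theta_j},1,e^{-k_j\theta_j}$. The remaining probability goes to one further orthogonal vector. Under the prior, the numbers $k_j\in\{0,1,2\}$ and the orders of the lines are independent and uniform.

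On plane $j$, the eigenvalues of $T\rho$ are $b_j(1\pm d(k_j\theta_j))$, where

$$d(\theta)=\frac{|e^\theta+e^{2\pi i/3}+e^{-\theta}e^{4\pi i/3}|}{1+2\cosh\theta}=\frac\theta{\sqrt3}+O(\theta^2)\qquad(\theta\ge0).$$

So the spectrum determines all $k_j$. The task is to output a set $I$ of planes with $\sum_{j\in I}\beta_{k_j}\le-T^{1/8}$.

**Symbols succeed.** Fix a plane and drop the index $j$. The likelihood ratio of $k$ against $0$ for the unordered pair of counts is

$$(1-d^2)^{(y_1+y_2)/2}\cosh\big((y_1-y_2)\operatorname{artanh}d\big),\qquad d=d(k\theta).$$

Put $\Delta=\sqrt3/(2\theta)$. Select the plane if one count lies in $b+[\Delta,\Delta+\sqrt b]$ and the other in $b-[\Delta,\Delta+\sqrt b]$. Since $b\theta^2\to0$, the likelihood ratio on this event is $\cosh k+o(1)$.

By Stirling's formula, the event has probability at least $e^{-C\kappa/\eta}$ under $k=0$. For small $c$ this is at least $T^{-1/20}$. As $\sum_k\beta_k\cosh k=-\varepsilon\cosh2$, the total score has mean $-\Omega(T^{3/20})$ and standard deviation $O(T^{1/10})$.

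With probability $1-o(1)$, the counts of each plane $j$ lie within $\sqrt T/3$ of $b_j$, and the last count exceeds $T/2$. The selection can then be read from the profile. So it succeeds with probability $1-o(1)$ under the prior. Discarding spectra of prior mass $o(1)$ makes this uniform over the family.

**Dyads fail.** Let $n_1,n_2,n_3$ be the counts on the lines of a plane, and put $t=\theta(n_1-n_2,\,n_2-n_3,\,n_3-n_1)$. Averaged over the orders, the likelihood ratio of $k$ against $0$ is

$$\Big(\frac3{1+2\cosh k\theta}\Big)^{n_1+n_2+n_3}\cdot\frac13\sum_l\cosh kt_l.$$

With probability $1-o(1)$, every plane has $n_1+n_2+n_3\le4\kappa b$, so the first factor is $1+O(\eta)$. By (4), the posterior mean of $\beta_k$ is then at least a positive multiple of $(\varepsilon-O(\eta))\sum_l\cosh2t_l$. For small $\eta$ this is nonnegative.

The planes are independent under the posterior. Whatever set the algorithm chooses, its score has nonnegative conditional mean and conditional variance $O(T^{1/5})$. By Chebyshev's inequality it succeeds with probability $o(1)$. This remains true after discarding prior mass $o(1)$. $\square$

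## 5 Conclusion

For spectral tasks with independent real dyads and constant error, the worst-case price of the unknown eigenvectors lies between order $\log T$ and order $\log^6T$, uniformly in the dimension. We have not determined the exponent. Our bounds concern the number of samples, and we make no claim about running time. The hard task of Section 4 has a long answer, so it remains open whether every yes-or-no question about the spectrum has a constant price.

## A Proof of Lemma 1

We estimate each conditional probability by a truncated ratio of formally unbiased estimates. A change of measure then identifies the output law. The norm below uses the shrinking radii familiar from the Cauchy-Kovalevskaya theorem.

**Truncated series.** We compute modulo $u^{L+1}$ with series $f=\sum_{k\le L}u^kf_k(W)$. The coefficients are holomorphic on $\mathbb B$ and take values in a finite-dimensional normed space. Put

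$$|f|=\sum_{k=0}^L2^k\sup_{\|W\|<1-k/(L+1)}\|f_k(W)\|,\qquad \operatorname{ev}f=\sum_{k=0}^Lf_k(0).$$

This norm is submultiplicative. Let $D_Y$ be the derivative in direction $Y$, and let $\partial_Y=uD_Y$. Cauchy's estimate gives

$$|\partial_Yf|\le4L\|Y\|\,|f|.\tag{5}$$

For scalar $g$ with $|g|\le1/2$, Cauchy's estimate on the circle $|u|=2$ gives

$$|\operatorname{ev}\log(1+g)-\log(1+\operatorname{ev}g)|\le2^{-L}.\tag{6}$$

A *state* is a finite list of points $\xi$ together with a real symmetric matrix $Z$. Fix a small constant $\varepsilon$ and put $\sigma=\varepsilon L^{-3/2}$. The state is *good* if it has at most $e^{L/9}$ points, $\|\sum\xi^2\|\le\sigma^2$, and $\|Z\|\le\varepsilon/L$. To a state we attach the operator

$$\mathcal O=e^{\partial_Z}\prod_\xi(1+\partial_\xi)e^{-\partial_\xi}.$$

For $Q=Q(y_{\le j};\cdot)$ and a bounded holomorphic $f$ that does not depend on $u$, write $\Psi=\mathcal OQ$ and $\tilde f=\mathcal O(fQ)/\Psi$. Note that $v:=\nabla\Psi/\Psi$ equals $\tilde f$ for $f=\nabla\log Q$.

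**Stability.** We claim that in a good state

$$|\tilde f-f|\le|f|/10,\qquad\text{and in particular }|v|\le2.\tag{7}$$

Differentiating $\mathcal O$ in $u$ gives $u\frac d{du}\mathcal O=\big(\partial_Z-\sum_{m\ge2}\sum_\xi(-\partial_\xi)^m\big)\mathcal O$. Apply this to both $\tilde f\Psi$ and $\Psi$. Leibniz's rule yields

$$u\frac{d\tilde f}{du}=\partial_Z\tilde f-\sum_{\substack{i\ge0,\ l\ge1\\ i+l\ge2}}(-1)^{i+l}\binom{i+l}l\sum_\xi b_{i,\xi}\,\partial_\xi^l\tilde f,\qquad b_{i,\xi}=(\partial_\xi+u\langle v,\xi\rangle)^i1.\tag{8}$$

Suppose $|v|\le2$. Regard $(b_{i,\xi}/\|\xi\|^i)_\xi$ as one series with values in $\ell_\infty$. By Cauchy's estimate as in (5), its norm is at most $(8L)^i$.

To bound the sums over $\xi$, consider complex numbers with $|c_\xi|\le\|\xi\|^i\le\sigma^i$.

- If $l=1$, then $i\ge1$ and $\sum c_\xi D_\xi=D_Y$ with $Y=\sum c_\xi\xi$. The points are positive and of rank one, so $\|Y\|\le\sigma^{i-1}\|\sum\xi^2\|\le\sigma^{i+1}$.
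- If $2\le l\le L$, let $\omega_\xi$ be independent uniform $l$-th roots of unity, and put $Y=\sum(c_\xi/\sigma^i)^{1/l}\omega_\xi\xi$. Then $\sum c_\xi D_\xi^l=\sigma^i\,\mathbb E D_Y^l$. The ranges of the points span at most $e^L$ dimensions. The matrix Hoeffding inequality [14], applied to the real and imaginary parts, gives $\Pr(\|Y\|>t)\le4e^{L-ct^2/\sigma^2}$. Hence $\mathbb E\|Y\|^l\le(C\sigma\sqrt L)^l$.

Use these representations at each $W$, for each coefficient of $b_{i,\xi}$, and apply Cauchy's estimate. We obtain

$$\Big|\sum_\xi b_{i,\xi}\partial_\xi^l\tilde f\Big|\le(8L\sigma)^i(CL^{3/2}\sigma)^l|\tilde f|\le(C\varepsilon)^{i+l}|\tilde f|.$$

So the right side of (8) has norm at most $C\varepsilon|\tilde f|$. Its coefficient of $u^k$ involves only coefficients of $\tilde f$ and $v$ of degree below $k$. Writing $|\cdot|_k$ for the norm through degree $k$, the same estimates show that $|v|_{k-1}\le2$ implies $|\tilde f-f|_k\le C\varepsilon|\tilde f|_{k-1}$. Induction on $k$, first for $f=\nabla\log Q$ and then for general $f$, proves (7).

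**The procedure.** Form the state consisting of all observed points and $Z=\sum\xi-\Theta_0$. If it is not good, output anything. Otherwise draw $y_1,\dots,y_r$ in turn, giving $y_j$ the probability $\operatorname{ev}\tilde\phi(y_j\mid y_{<j})$, where the tilde refers to $Q(y_{<j};\cdot)$.

These numbers are real and sum to one by linearity. They are strictly positive, because (7) gives $|\tilde\phi/\phi(0)-1|\le1/2$. Fix a complete sequence $y$ and let $Q=Q(y;\cdot)$. The product of the series $\tilde\phi$ telescopes to $\mathcal OQ$. By (6), in a good state,

$$\Pr(y\mid\text{data})\ge\exp\big(\operatorname{ev}\log\mathcal OQ-r2^{-L}\big).\tag{9}$$

**The output law.** Give the points independent uniform arrival times in $[0,1]$, and let $\Theta=\int\xi\,d\mu$. The state at time $t$ consists of the points that have arrived and $Z_t=W_*+\sum_{\text{arrived}}\xi-t\Theta$. Its operator is

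$$\mathcal O_t=e^{\partial_{W_*-t\Theta}}\prod_{\text{arrived}}(1+\partial_\xi).$$

At $t=1$ this is the state used by the procedure. Put $\Phi_t=\operatorname{ev}\log\mathcal O_tQ$. Put $V_t=\operatorname{ev}(uv)$ when the state just before time $t$ is good, with $v$ computed in that state, and $V_t=0$ otherwise. Then $V_t$ is real and predictable, and $\|V_t\|\le2$.

The number $\Phi_0$ is the Taylor polynomial of $\log Q(uW_*)$, evaluated at $u=1$. Cauchy's estimate for each of the $r$ factors shows that it is within $r2^{-L}$ of $\log Q(W_*)$.

Let $\mathcal G$ be the event that the state is good at all times. On $\mathcal G$, between arrivals, $\frac d{dt}\Phi_t=-\langle V_t,\Theta\rangle$. At an arrival, $\Phi_t$ jumps by $\operatorname{ev}\log(1+u\langle v,\xi\rangle)$, which by (6) is within $2^{-L}$ of $\log(1+\langle V_t,\xi\rangle)$. With (9), this gives on $\mathcal G$

$$\Pr(y\mid\text{data})\ge(1-e^{-L/2})\,Q(W_*)\,\mathcal E,\qquad \mathcal E=e^{-\int_0^1\langle V_t,\Theta\rangle dt}\prod_{(t,\xi)}(1+\langle V_t,\xi\rangle).$$

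By the change of measure formula for point processes [3], $\mathcal E$ is the density of the law with predictable intensity $(1+\langle V_t,\xi\rangle)\mu$. It remains to show that $\mathcal G$ is likely under this law.

Realize the tilted process by thinning. Its points then lie between those of two ordinary Poisson processes with intensities $(1\pm2\|\xi\|)\mu$. Since all points are positive, its partial sums lie between theirs in the matrix order. Those sums have means $t(\Theta\pm2\int\xi^2d\mu)$.

Apply (1) to both processes on a grid of $\lceil e^L\rceil$ times, and use monotonicity between grid points. This gives $\sup_t\|Z_t\|\le C\sqrt{c_0}/L$. Applying (1) to the squares of the points of the larger process gives $\|\sum\xi^2\|\le Cc_0L^{-3}$. A Poisson tail bound controls the number of points. For $c_0$ small and $L_0$ large, we conclude that $\mathbb E[\mathcal E\mathbf 1_{\mathcal G}]\ge1-e^{-L}$.

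Therefore $\Pr(y)\ge(1-e^{-L/3})Q(y;W_*)$ for every $y$, which proves the lemma. $\square$

## B Proof of Lemma 2

Fix a scale $s$ and write $G=G_s$. Let $\Gamma_s$ be the boundary of the sector that has vertex $-s$, opens to the right, and has half-angle $\arcsin s^{-1/2}$. Outside the open sector, $|w-m|\ge(s+m)/\sqrt s$ for all $m\ge0$. So the diagonal matrix

$$K=K_s(w)=G(w-\hat\Lambda)^{-1}G,\qquad\text{with entries }K_s(w,m_i)=\frac{s+m_i}{\sqrt s\,(w-m_i)},$$

has norm at most one there. For $\gamma\le1/2$, the spectrum of $M_s$ therefore lies inside the sector, and

$$R:=(w-M_s)^{-1}=G^{-1}(I-\gamma KW_s)^{-1}KG^{-1}.$$

Since $G\succeq s^{1/4}I$ commutes with $K$, every vector $x$ satisfies

$$\|RGx\|,\ \|GRx\|\le2s^{-1/4}\|Kx\|.\tag{10}$$

The same holds for $R_0=(w-\hat\Lambda)^{-1}$. Both resolvents are symmetric.

Let $\mathbf g_s(w)=\sum_{i:s_i=s}g_i(w)e_ie_i^\top$. In the sector, $w=m_i+\sqrt s\,z$ has $|\operatorname{Im}z|\le4+|\operatorname{Re}z|/10$. So (2) gives

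$$\|\mathbf g_s(w)\|\le\omega_s(w):=C\exp\big(-\operatorname{dist}(\operatorname{Re}w,\mathcal I_s)^2/(2s)\big),$$

where $\mathcal I_s=[s,2s]$, except that $\mathcal I_s=[0,2s]$ for the smallest scale. We claim that for every $m\ge0$

$$\sum_ss^{-1/2}\int_{\Gamma_s}\omega_s(w)\,|K_s(w,m)|^2\,|dw|\le C.\tag{11}$$

We have $\int_{\Gamma_s}|w-m|^{-2}|dw|\le2\pi\sqrt s/(s+m)$, so each term with $m\le8s$ is bounded by a constant. All but a bounded number of scales satisfy either $m>8s$, or $m<s/4$ and $s>L^2$.

For such a scale, consider the part of $\Gamma_s$ where $\operatorname{Re}w$ is within $s/2$ of $\mathcal I_s$. It has length $O(s)$, and $|K_s(w,m)|^2\le25/s$ on it. On the rest of the contour, $|K_s|\le1$ and $\int\omega_s\le C$. So the term is at most $Cs^{-1/2}$. These bounds are summable, which proves (11).

By Cauchy's formula and the resolvent identity,

$$A=\sum_s\frac1{2\pi i}\int_{\Gamma_s}\mathbf g_sR\,dw,\qquad A-I=\sum_s\frac\gamma{2\pi i}\int_{\Gamma_s}\mathbf g_sR_0GW_sGR\,dw.$$

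The matrix $\mathbf g_s$ commutes with $R_0G$. For unit vectors $x,x'$, combining (10), the Cauchy-Schwarz inequality and (11) gives

$$|x'^\top(A-I)x|\le C\gamma\sum_ss^{-1/2}\int_{\Gamma_s}\omega_s\|Kx'\|\,\|Kx\|\,|dw|\le C\gamma.$$

For small $\gamma$ this proves the first assertion, and hence $\|A^{-1}\|\le2$. The gradient of $\log\det A$ is block diagonal. Its block $s$ is the symmetric part of

$$\frac\gamma{2\pi i}\int_{\Gamma_s}GRA^{-1}\mathbf g_sRG\,dw.$$

The same three inequalities bound its norm by $C\gamma$. $\square$

## C Proof of Lemma 4

Put $S=T/q$ and $f(\lambda)=\mathbb E\psi(\operatorname{Poi}(T\lambda))=\sum_mf_m\lambda^m$. The statistic is the finite sum

$$\hat F=nf_0+\sum_{m\ge1}f_mS^{-m}\sum_{t_1,\dots,t_m\text{ distinct}}\operatorname{tr}(X_{t_1}\cdots X_{t_m}).$$

It suffices to prove the lemma for polynomial $\psi$. Polynomials are dense in $L^2(\sum_i\operatorname{Poi}(T\lambda_i))$, and convergence there implies convergence of every value $\psi(k)$. Hence the coefficients $f_m$ converge and $\hat F$ converges pointwise. The bound for polynomials shows that it also converges in $L^2$. Restricting to the range of $\rho$, we may assume that all $\lambda_i>0$.

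Let $F(M)=\operatorname{tr}f(M)$. The Mecke formula gives $\mathbb E\hat F=F(\rho)$. The Fock space identity for Poisson processes [10] gives

$$\operatorname{Var}\hat F=\sum_{k\ge1}\frac{\mathbb E\,(D^kF(\rho)[X_1,\dots,X_k])^2}{k!\,S^k},\qquad V:=\sum_i\operatorname{Var}\psi(N_i)=\sum_{m\ge1}V_m,\tag{12}$$

where $V_m=\sum_i(\lambda_i/T)^mf^{(m)}(\lambda_i)^2/m!$.

Work in the eigenbasis of $\rho$. By the divided difference formula for derivatives of matrix functions [2, 13], $D^kF(\rho)[X_1,\dots,X_k]$ is a sum over the $(k-1)!$ cyclic orders of terms

$$\sum_{i_1,\dots,i_k}f'[\lambda_{i_1},\dots,\lambda_{i_k}]\,(X_1)_{i_1i_2}\cdots(X_k)_{i_ki_1}.\tag{13}$$

Let $\mathbb D_i$ be the open disc with center $\lambda_i$ and radius $\varrho\sqrt{\lambda_i}$. The divided difference is the integral of $f'(w)/\big(2\pi i\prod_l(w-\lambda_{i_l})\big)$ over the boundary of $\bigcup_l\mathbb D_{i_l}$ [1].

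Up to finitely many points, this boundary splits into $k$ disjoint parts. Part $t$ consists of the points of $\partial\mathbb D_{i_t}$ that lie outside the closed discs $\overline{\mathbb D}_{i_l}$ for $l<t$ and outside the open discs $\mathbb D_{i_l}$ for $l>t$. Given $w$, each of these conditions involves only one index. So (13) splits into $k$ terms, each of which after cyclic renaming has the form

$$\sum_i\operatorname*{avg}_{w\in\partial\mathbb D_i}f'(w)\,(e_i^\top x_1)(x_1^\top R_2x_2)\cdots(x_{k-1}^\top R_kx_k)(x_k^\top e_i).$$

Here $R_l$ is diagonal. Its $j$-th entry is either $1/(w-\lambda_j)$ or zero, and it is zero when $w\in\mathbb D_j$. Thus $R_l\rho R_l^*\preceq\varrho^{-2}I$.

Remove the last factor by the Cauchy-Schwarz inequality, using $\sum_i(x_k^\top e_i)^2=1$. Then take expectations over $x_k,\dots,x_1$, in this order. Adding the $k!$ terms by Minkowski's inequality gives

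$$\mathbb E(D^kF)^2\le k!^2\varrho^{-2(k-1)}\sum_i\lambda_i\operatorname*{avg}_{\partial\mathbb D_i}|f'|^2.$$

Take $\varrho^2=\kappa/T$ with $\kappa=k^2/(k+1)$. By Parseval's identity the last sum equals $T\sum_mV_m\,m\kappa^{m-1}/(m-1)!$, and the coefficient of $V_m$ is largest at $m=k$. So the $k$-th term of the first sum in (12) is at most $k^2q^kV$. Finally, $\sum_kk^2q^k\le3q$ for $q\le1/4$. $\square$
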